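\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Exact separation thresholds for testing hypotheses about mixture distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
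\maketitle

\begin{abstract}
Tests about the mixture density $f=(f_1+\dots+f_n)/n$ of independent random vectors in $\R^m$ are studied, where the individual densities are arbitrary. The alternatives deviate from the hypothesis by a function of Sobolev smoothness $s$. The smallest detectable $L^2$-deviation is determined, including the constant, for all $s>0$ and all $m$. This is done for goodness-of-fit to a distribution or to a family, for homogeneity, for central symmetry and for independence. The threshold has the order $n^{-s/(2s+m)}$ of density estimation instead of the order $n^{-2s/(4s+m)}$ known for identically distributed data. Above it, a Cram\'er-von-Mises type test with an indefinite weight function has vanishing errors. Below it, no test is asymptotically better than guessing. The constant is the value of an extremal problem for energies of measures. If heterogeneity is admitted only under the alternatives, the goodness-of-fit threshold is given by the best constant in Nash's inequality.
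\end{abstract}

\section{Introduction}\label{intro}

Suppose that each of $n$ units is measured once, and that the units or the measurement errors differ in an unknown way. The observations $X_1,\dots,X_n$ are then independent with densities $f_1,\dots,f_n$ on $\R^m$. None of these densities can be estimated, and the natural object of inference is the mixture density
\begin{equation*}
f:=\frac1n\sum_{i=1}^nf_i .
\end{equation*}
Gaigall \cite{gai} treats five hypotheses about the mixture: goodness-of-fit to a distribution, goodness-of-fit to a family, homogeneity, central symmetry and independence. He obtains consistent tests of asymptotically exact size, provided that the individual distribution functions converge uniformly. This leaves open what can be achieved if the individual distributions are unrelated. How small a deviation of the mixture from the hypothesis can then be detected by any test, and which test detects it?

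\medskip
To see the difficulty, consider the hypothesis $f=g$ and a quadratic discrepancy $Q(\mu)=\iint\kappa(x-y)\mu(\dd x)\mu(\dd y)$. If $\PP_n$ is the empirical measure,
\begin{equation}\label{bias}
\E\Big(Q(\PP_n-g)-\frac{\kappa(0)}n\Big)=Q(f-g)-\frac1{n^2}\sum_{i=1}^nQ(f_i).
\end{equation}
For identically distributed data, the last term is negligible. In general it is unknown. For a kernel of bandwidth $h$ it can have the order $1/(nh^m)$, whereas the standard deviation of the statistic under the hypothesis has only the order $1/(nh^{m/2})$. So the kernel should be chosen to make the range of $Q$ over the probability measures short, and its variance is secondary.

\medskip
The main result states that this obstruction applies to every test and that there is no other one. If $f-g$ has Sobolev seminorm of order $s$ at most $R$, the minimax sum of error probabilities jumps from one to zero at the squared $L^2$-distance
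\begin{equation*}
\min_{h>0}\Big(R^2h^{2s}+\frac{b_+}{nh^m}\Big),
\end{equation*}
where $b_+$ is the shortest possible range among kernels whose Fourier transform dominates $1-|\xi|^{2s}$. The lower bound is the substantial part. By convex duality, the extremal problem for kernels is converted into two families of distributions. From these, two random blocks of densities are built. The mixture is constant in the first block and fluctuates by almost the largest amount compatible with (\ref{bias}) in the second, and yet the samples from both blocks have exactly the same law. Since the equality is exact, any number of blocks can be combined without accumulation of errors.

\medskip
Section \ref{simple} contains this result, together with a test which keeps its level for every $n$ and attains the threshold without knowledge of $s$ and $R$. It also determines how much heterogeneity is compatible with the classical rate. Families of distributions are the subject of Section \ref{family}. Section \ref{func} gives the thresholds for homogeneity, central symmetry and independence. All proofs are collected in Section \ref{proofs}.

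\medskip
For identically distributed data and for Gaussian white noise, the separation rate $n^{-2s/(4s+m)}$ is due to Ingster, see Ingster and Suslina \cite{ing}. Exact constants go back to Ermakov \cite{erm} for testing and to Pinsker \cite{pin} for estimation. Spokoiny \cite{spo} shows that unknown smoothness costs an iterated logarithm in testing. Quadratic statistics based on kernels or on the empirical characteristic function are classical, see Bickel and Rosenblatt \cite{bic} and Baringhaus and Henze \cite{bah}. Minimax rates under heterogeneity of a known form are derived by Autin and Pouet \cite{aut} and by Laurent et al.\ \cite{lau}. The reduction of the covariance of the empirical process by heterogeneity is well known, see Shorack \cite{sho}. So is the fact that an unknown variance can mask a signal in Gaussian models, see Baraud \cite{bar}.

\medskip
The closest work is that of Garg et al.\ \cite{gar}, continued by De Palma et al.\ \cite{dep}. On an alphabet of size $k$, Garg et al.\ show that uniformity of the mixture cannot be tested from $k/2$ observations, one from each source, and that two observations per source permit sublinear sample sizes. Their lower bound replaces sources by randomly chosen, more concentrated ones. A smooth version of this idea is used for Theorems \ref{thmnash} and \ref{thmrestr} below. The other thresholds need the duality and the exact matching described above. Approximate matching of sums of independent categorical variables through their first two moments is studied by Daskalakis et al.\ \cite{das}. Exact minimax constants for hypotheses about the mixture of arbitrary distributions appear to be new.

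\section{Testing goodness-of-fit to a specific distribution}\label{simple}

Let $X_1,\dots,X_n$ be independent with unknown Lebesgue densities $f_1,\dots,f_n$ on $\R^m$, which may depend on $n$. Integrable functions are identified with signed measures. Put $\hat\mu(\xi):=\int e^{\mathrm i\xi^\top x}\mu(\dd x)$ and $\lambda(\dd\xi):=(2\pi)^{-m}\dd\xi$, and define
\begin{equation*}
|u|_t^2:=\int|\xi|^{2t}|\hat u(\xi)|^2\lambda(\dd\xi),\quad t\ge0 .
\end{equation*}
Thus $\|u\|:=|u|_0$ is the $L^2$-norm. Let $g$ be a known continuous density with $\|g\|<\infty$, and put $\Delta:=f-g$. For $s,R,\rho>0$, the testing problem is
\begin{equation}\label{problem}
\mathrm H_n:\Delta=0,\qquad \mathrm K_n(\rho):|\Delta|_s\le R,\ \|\Delta\|\ge\rho .
\end{equation}
Both sides are sets of tuples $(f_1,\dots,f_n)$. The minimax risk is
\begin{equation*}
\mathcal R_n(\rho):=\inf_\Psi\Big(\sup_{\mathrm H_n}\E\Psi+\sup_{\mathrm K_n(\rho)}\E(1-\Psi)\Big),
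\end{equation*}
where $\Psi$ runs through all randomized tests based on $(X_1,\dots,X_n)$. Permutation invariance is not required. Call $\rho_n$ the \emph{threshold} of the problem if $\mathcal R_n(c\rho_n)\to0$ for all $c>1$ and $\mathcal R_n(c\rho_n)\to1$ for all $c\in(0,1)$.

\medskip
A \emph{weight} is an even, bounded, measurable function $w:\R^m\to\R$ with compact support. It may take negative values. Its kernel is $\kappa(x):=\int w(\xi)\cos(\xi^\top x)\lambda(\dd\xi)$. With $\kappa_h:=h^{-m}\kappa(\cdot/h)$, put
\begin{equation*}
Q_{w,h}(\mu,\nu):=\iint\kappa_h(x-y)\mu(\dd x)\nu(\dd y),\qquad
Q_{w,h}(\mu):=Q_{w,h}(\mu,\mu)=\int w(h\xi)|\hat\mu(\xi)|^2\lambda(\dd\xi).
\end{equation*}
Let $a(\xi):=1-|\xi|^{2s}$, and call $w$ \emph{admissible} if $w\ge a$ almost everywhere. In this case,
\begin{equation}\label{adm}
Q_{w,h}(\Delta)\ge\|\Delta\|^2-h^{2s}|\Delta|_s^2 .
\end{equation}
Let $\cM_\pm$ be the set of signed measures on $\R^m$ with total variation at most one, and let $\cM_+$ consist of its non-negative members. For $*\in\{+,\pm\}$, define the non-negative numbers
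\begin{equation*}
\overline q_*(w):=\sup_{\mu\in\cM_*}Q_{w,1}(\mu),\qquad \underline q_*(w):=-\inf_{\mu\in\cM_*}Q_{w,1}(\mu).
\end{equation*}
Both are $1$-Lipschitz functions of $w\in L^1(\lambda)$. By dilation,
\begin{equation}\label{range}
-h^{-m}\underline q_*(w)\le Q_{w,h}(\mu)\le h^{-m}\overline q_*(w),\quad\mu\in\cM_* .
\end{equation}
The results are expressed by the constants
\begin{equation}\label{defb}
b_*:=\inf\big\{\overline q_*(w)+\underline q_*(w);\ w\text{ admissible}\big\},
\end{equation}
which depend only on $s$ and $m$, and by the function
\begin{equation}\label{defrho}
\varrho(v)^2:=\min_{h>0}\big(R^2h^{2s}+vh^{-m}\big)=\Big(1+\frac m{2s}\Big)\Big(\frac{2sR^2}m\Big)^{\frac m{2s+m}}v^{\frac{2s}{2s+m}},\quad v>0 .
\end{equation}

\medskip
Consider the Cram\'er-von-Mises type statistics
\begin{equation}\label{stat}
T_n(w,h):=Q_{w,h}(\PP_n-g)-\frac{\kappa_h(0)}n .
\end{equation}
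Let $w_1,w_2,\dots$ enumerate, up to null sets, the non-zero weights which are finite rational combinations of indicators of dyadic cubes. Put $L:=\lceil\log(n+1)\rceil$ and $\mathcal I_n:=\{(w_j,e^{-l/L});\ 1\le j\le L,\ 1\le l\le L^2\}$. For $\alpha\in(0,1)$, the test rejects $\mathrm H_n$ iff
\begin{equation}\label{test}
T_n(w,h)>\frac{\underline q_+(w)}{nh^m}+\frac{2\|\kappa\|\|g\|}{nh^{m/2}}\sqrt{\frac{L^3}\alpha}\quad\text{for some }(w,h)\in\mathcal I_n .
\end{equation}
It is permutation invariant and involves neither $s$ nor $R$.

\subsection{Results under the hypothesis}

\begin{thm}\label{thmlevel}
For every $n$ and all densities $f_1,\dots,f_n$ with $f=g$, the test (\ref{test}) rejects with probability at most $\alpha$.
\end{thm}

\subsection{Limit results under alternatives}

The following theorem is the main result.

\begin{thm}\label{thmmain}
For all $m\in\N$ and $s,R>0$, the threshold of problem (\ref{problem}) is
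\begin{equation*}
\rho_n=\varrho(b_+/n).
\end{equation*}
For every $c>1$, the power of the test (\ref{test}) tends to one uniformly on $\mathrm K_n(c\rho_n)$.
\end{thm}

To locate the constants, put
\begin{equation*}
b_0:=\sup\big\{\|p\|^2-|p|_s^2;\ p\text{ a density},\ |p|_s<\infty\big\},\qquad
b_1:=\int a^+\dd\lambda=\frac{2s\,\omega_m}{(2s+m)(2\pi)^m},
\end{equation*}
where $\omega_m$ is the volume of the unit ball.

\begin{lem}\label{lemconst}
It holds that $0<b_0\le b_+\le b_\pm\le b_1$ and $b_+<b_1$. If the infimum (\ref{defb}) is restricted to non-negative weights, its value is $b_1$.
\end{lem}

\begin{rmk}\label{rmk1}
\begin{itemize}
\item[a)] The threshold does not depend on $g$. Unknown smoothness changes neither the rate nor the constant.
\item[b)] By Lemma \ref{lemconst}, nearly optimal weights in (\ref{defb}) take negative values. The corresponding kernels are not positive definite.
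\item[c)] A closed form for $b_+$ or $b_\pm$ is not obtained here. For $m=s=1$, Lemma \ref{lemconst} gives $1/(2\pi)\le b_+<2/(3\pi)$, so that $\rho_n$ lies between $0.74(R/n)^{1/3}$ and $0.82(R/n)^{1/3}$.
\item[d)] Apply Pinsker's filter $(1-|h\xi|^s)^+$ to $\PP_n-g$. For arbitrary $f_1,\dots,f_n$, this estimates $\Delta$ with squared bias at most $R^2h^{2s}$ and integrated variance at most $b/(nh^m)$, where $b=\int((1-|\xi|^s)^+)^2\dd\lambda$. For $m=s=1$, one has $b=1/(3\pi)<b_+$. In this case, the threshold for testing even exceeds the root mean squared error of estimation.
\end{itemize}
\end{rmk}

\subsection{Limit results under restricted heterogeneity}

In this subsection, assume in addition that $|g|_s<\infty$. Let
\begin{equation*}
C_{s,m}:=\sup\big\{\|p\|^{2+4s/m}/|p|_s^2;\ p\text{ a density},\ |p|_s<\infty\big\}
\end{equation*}
be the best constant in Nash's inequality \cite{nas} of order $s$ for non-negative functions.

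\begin{thm}\label{thmnash}
Replace $\mathrm H_n$ in (\ref{problem}) by the hypothesis $f_1=\dots=f_n=g$. Then the threshold is
\begin{equation*}
\varrho(b_0/n)=\big(C_{s,m}R^2\big)^{\frac m{4s+2m}}\,n^{-\frac s{2s+m}} .
\end{equation*}
\end{thm}

For $s=1$, this is explicit. By Carlen and Loss \cite{car}, see also \cite{bou},
\begin{equation*}
C_{1,m}=\frac{(m+2)^{1+2/m}}{m\,j_{m/2}^2\,(2\omega_m)^{2/m}},
\end{equation*}
where $j_{m/2}$ is the first positive zero of the Bessel function $J_{m/2}$.

\medskip
Garg et al.\ \cite{gar} ask, for finite alphabets, how much heterogeneity can be tolerated with one observation per source. The next result gives an answer in the present model.

\begin{thm}\label{thmrestr}
Restrict both sides of (\ref{problem}) to tuples with $\frac1n\sum_{i=1}^n\|f_i\|^2\le\chi_n$, where $\chi_n\ge\|g\|^2$.
\begin{itemize}
\item[a)] If $\chi_n=O(n^{m/(4s+m)})$, then $\mathcal R_n(\rho_n)\to0$ whenever $\rho_nn^{2s/(4s+m)}\to\infty$.
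\item[b)] If $\chi_n/n^{m/(4s+m)}\to\infty$ and $\chi_n/n^{m/(2s+m)}\to0$, the threshold is $\sqrt{\chi_n/n}$.
\end{itemize}
\end{thm}

\begin{rmk}\label{rmkclose}
Uniform closeness of the individual distributions does not by itself restore the classical rate. Let $\delta_n\to0$ with $\delta_n=n^{-o(1)}$, and restrict (\ref{problem}) to tuples in which every $f_i$ is within total variation distance $\delta_n$ of $g$. Then still $\mathcal R_n(c\varrho(\delta_n^2b_+/n))\to1$ for $c<1$, and $\varrho(\delta_n^2b_+/n)=n^{-s/(2s+m)-o(1)}$.
\end{rmk}

\section{Testing goodness-of-fit to a family of distributions}\label{family}

Let $\mathcal G$ be a non-empty family of continuous densities which is compact in $L^2$ and satisfies the following condition.
\begin{itemize}
\item[(C)] There is a constant $C$ such that $|g-\tilde g|_s\le C\|g-\tilde g\|$ for all $g,\tilde g\in\mathcal G$.
\end{itemize}
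For a parametric family, (C) holds if $|g_\vartheta-g_{\tilde\vartheta}|_s$ is bounded above and $\|g_\vartheta-g_{\tilde\vartheta}\|$ is bounded below by positive multiples of $|\vartheta-\tilde\vartheta|$. For $f\in L^2$, select a member $g_f$ of $\mathcal G$ nearest to $f$ in $L^2$. Consider (\ref{problem}) with $\Delta:=f-g_f$, so that the hypothesis is $f\in\mathcal G$. The statistic is the minimum of (\ref{stat}) over $g\in\mathcal G$.

\begin{thm}\label{thmfam}
Assume (C). The threshold for testing $f\in\mathcal G$ is $\varrho(b_+/n)$.
\end{thm}

\section{Testing hypotheses given by functionals of the mixture}\label{func}

The remaining hypotheses have the form (\ref{problem}) with other choices of $\Delta$. Since they do not specify the mixture, a bound $B\in(0,\infty)$ on its $L^2$-norm is part of the model, under the hypothesis and under the alternatives. The thresholds do not depend on $B$, and the individual densities remain arbitrary. Here and in Section \ref{family}, the weight, the bandwidth and the critical value are chosen in dependence on $s$ and $R$, see Lemma \ref{lemupper}.

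\subsection{Testing homogeneity}

Let $V_1,\dots,V_r$ be a second sample of independent random vectors, independent of the first, with densities $g_1,\dots,g_r$, mixture density $g$ and empirical measure $\mathbb G_r$. Assume that $n/r$ has a limit in $(0,\infty)$ and that $\|f\|,\|g\|\le B$. Put $\Delta:=f-g$. The statistic is
\begin{equation*}
Q_{w,h}(\PP_n-\mathbb G_r)-\Big(\frac1n+\frac1r\Big)\kappa_h(0).
\end{equation*}

\begin{thm}\label{thmhom}
The threshold for testing homogeneity is $\varrho\big(b_+(1/n+1/r)\big)$.
\end{thm}

\subsection{Testing central symmetry}

Write $\check\mu$ for the reflection of $\mu$ at the origin. Assume $\|f\|\le B$ and put $\Delta:=f-\check f$. The statistic is
\begin{equation*}
Q_{w,h}(\PP_n-\check\PP_n)-\frac2{n^2}\sum_{i=1}^n\big(\kappa_h(0)-\kappa_h(2X_i)\big).
\end{equation*}
A single density can have mass near $x$ as well as near $-x$, and then it acts like a signed measure. Accordingly, the constant is $b_\pm$.

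\begin{thm}\label{thmsym}
The threshold for testing central symmetry is $\varrho(2b_\pm/n)$.
\end{thm}

\subsection{Testing independence}

Let $m=m_1+m_2$ with $m_1,m_2\in\N$, and denote the two marginals by the superscripts $(1)$ and $(2)$. Assume $\|f\|,\|f^{(1)}\|,\|f^{(2)}\|\le B$ and put $\Delta:=f-f^{(1)}\otimes f^{(2)}$. The statistic is
\begin{equation*}
Q_{w,h}\big(\PP_n-\PP_n^{(1)}\otimes\PP_n^{(2)}\big)-\frac{\kappa_h(0)}n .
\end{equation*}

\begin{thm}\label{thmind}
The threshold for testing independence is $\varrho(b_+/n)$.
\end{thm}

\section{Proofs}\label{proofs}

The letters $C$ and $c_0$ denote positive constants which may change from line to line. In the upper bounds, all $o$-, $O$- and $o_P$-terms are uniform over the hypothesis and the alternatives. For a bounded even kernel $F$, write $F[\mu]:=\iint F(x-y)\mu(\dd x)\mu(\dd y)$.

\begin{proof}[\bf Proof of Lemma \ref{lemconst}]
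The density $t^mp(t\,\cdot)$ contributes the value $t^m\|p\|^2-t^{m+2s}|p|_s^2$ to $b_0$. Maximization over $t>0$ and $p$ gives
\begin{equation}\label{bzero}
b_0=\frac{2s}{2s+m}\Big(\frac{mC_{s,m}}{2s+m}\Big)^{m/(2s)}>0 .
\end{equation}
By (\ref{adm}), $b_0\le b_+$, and $b_+\le b_\pm$ is clear. For $w\ge0$, one has $\underline q_*(w)=0$ and $\overline q_*(w)=\int w\,\dd\lambda$. Among the admissible non-negative weights, this is minimal for $w=a^+$.

It remains to show $b_+<b_1$. Let $F$ be the convolution of $(1+|x|^2)^{-m}$ with an even Schwartz density whose Fourier transform is supported in $\{|\xi|\le1/2\}$. Then $F$ lies between two positive multiples of $(1+|x|^2)^{-m}$, so $F(x/t)\le CF(x)$ for $t\le1$. Moreover, $\hat F\le Ca^+$. For small $t$, the weight
\begin{equation*}
w(\xi):=a^+(\xi)-t^{2+m}\hat F(t\xi)+t^{2+m}\hat F(0)\I(|\xi|\le2)
\end{equation*}
is admissible, because $a\le1-4^s<0$ on $\{|\xi|>2\}$. Let $F_1$ be the kernel of $a^+$. For $\mu\in\cM_+$ and small $t$,
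\begin{equation*}
Q_{w,1}(\mu)\ge F_1[\mu]-Ct^2F[\mu]\ge(1-Ct^2)F_1[\mu]\ge0,
\end{equation*}
so $\underline q_+(w)=0$. The kernel of $w$ is $F_1-t^2F(\cdot/t)+O(t^{2+m})$, and $F_1(x)\le b_1-c_0\min(|x|^2,1)$. Distinguishing $|x|\le t$ and $|x|>t$ shows that this kernel is at most $b_1-c_0t^2+O(t^{2+m})$ everywhere. Hence $\overline q_+(w)<b_1$ for small $t$.
\end{proof}

The next two lemmas yield all upper bounds.

\begin{lem}\label{lemvar}
Let $Z_1,\dots,Z_N$ be independent random signed measures of bounded total variation with means $\mu_i$. Let $\nu$ be a finite signed measure such that $\Delta:=\sum_i\mu_i-\nu\in L^2$. Suppose that $0\le p\in L^2$ satisfies $\sum_i\E(\int\psi\,\dd Z_i)^2\le\int\psi^2p$ for all bounded measurable $\psi$. Put $Q:=Q_{w,h}$, $\tau:=h^{-m/2}\|\kappa\|\|p\|$ and $T:=Q(\sum_iZ_i-\nu)-\sum_iQ(Z_i)$. Then
\begin{equation*}
\E T=Q(\Delta)-\sum_iQ(\mu_i),\qquad\sqrt{\Var T}\le2\tau+2\sqrt{\|w\|_\infty\tau}\,\|\Delta\| .
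\end{equation*}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lemvar}]
With $\zeta_i:=Z_i-\mu_i$,
\begin{equation*}
T=Q(\Delta)-\sum_iQ(\mu_i)+\Big(\sum_{i\ne j}Q(\zeta_i,\zeta_j)-2\sum_iQ(\mu_i,\zeta_i)\Big)+2\sum_iQ(\Delta,\zeta_i).
\end{equation*}
The two sums in the bracket are centered and uncorrelated. Let $(\tilde Z_j)$ be an independent copy of $(Z_j)$. Centering and conditional expectation do not increase second moments. Therefore, the variance of the bracket is at most
\begin{equation*}
4\sum_{i,j}\E Q(Z_i,\tilde Z_j)^2\le4\iint\kappa_h(x-y)^2p(x)p(y)\,\dd x\,\dd y\le4\tau^2,
\end{equation*}
by the assumption, used twice, and Young's inequality. The last term is centered with variance at most
\begin{equation*}
4\int(\kappa_h*\Delta)^2p\le4\|\kappa_h*\Delta\|_\infty\|\kappa_h*\Delta\|\|p\|\le4\|w\|_\infty\tau\|\Delta\|^2 .\qedhere
\end{equation*}
\end{proof}

In particular, if $h\to0$ and $\|p\|=O(v)$, then $\tau=o(vh^{-m})$ and
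\begin{equation}\label{expansion}
T=Q_{w,h}(\Delta)-\beta+o_P\big(vh^{-m}+\|\Delta\|^2\big)
\end{equation}
with $\beta=\sum_iQ_{w,h}(\mu_i)$.

\begin{lem}\label{lemupper}
Let $w$ be admissible, $v=v_n\to0$, and $q_0,q_1\ge0$ with $q:=q_0+q_1>0$. Let $h$ be asymptotically equivalent to the minimizer in the definition of $\varrho:=\varrho(qv)$. Suppose that a statistic $T$ satisfies (\ref{expansion}), where $\beta\ge-q_0vh^{-m}$ under the hypothesis and $\beta\le q_1vh^{-m}$ under the alternatives. For $c>1$, both error probabilities of the test which rejects iff
\begin{equation*}
T>q_0vh^{-m}+\tfrac12(c^2-1)\varrho^2
\end{equation*}
tend to zero, uniformly on $\mathrm H_n$ and $\mathrm K_n(c\varrho)$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lemupper}]
The quantities $vh^{-m}$, $h^{2s}$ and $\varrho^2$ have the same order. Under the hypothesis, $T\le q_0vh^{-m}+o_P(\varrho^2)$. Under $\mathrm K_n(c\varrho)$, (\ref{adm}) gives
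\begin{equation*}
T-q_0vh^{-m}-\tfrac12(c^2-1)\varrho^2\ge\|\Delta\|^2-\tfrac12(c^2+1)\varrho^2+o_P(\|\Delta\|^2)\ge\Big(\frac{c^2-1}{2c^2}+o_P(1)\Big)\|\Delta\|^2 .\qedhere
\end{equation*}
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmlevel}]
Apply Lemma \ref{lemvar} with $Z_i=\delta_{X_i}/n$, $\nu=g$ and $p=g/n$. By (\ref{range}), $\E T_n(w,h)\le\underline q_+(w)/(nh^m)$. By Chebyshev's inequality, each of the $L^3$ events in (\ref{test}) has probability at most $\alpha/L^3$.
\end{proof}

The lower bounds are prepared in three steps. Lemma \ref{lemdual} dualizes (\ref{defb}), Lemma \ref{lemlists} passes to a finite alphabet, and Lemma \ref{lemmatch} turns a relation between second moments into an equality of laws. Fix $*\in\{+,\pm\}$. For a density $\varphi\in C_c^\infty(\R^m)$, put
\begin{equation*}
a_\varphi:=a|\hat\varphi|^2,\qquad A(x):=\int a_\varphi(\xi)\cos(\xi^\top x)\lambda(\dd\xi).
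\end{equation*}
The kernel $A$ is uniformly continuous, vanishes at infinity and satisfies
\begin{equation}\label{Aform}
A[\mu]=\|\mu*\varphi\|^2-|\mu*\varphi|_s^2 .
\end{equation}

\begin{lem}\label{lemdual}
For every $\varepsilon>0$, there are $\varphi$, $\delta>0$, $J\in\N$ and measures $u_j^0,u_j^1\in\cM_*$, $j=1,\dots,J$, with finite supports in $\delta\Z^m$ such that
\begin{equation*}
\gamma:=\frac1J\sum_{j=1}^J\big(|\hat u_j^1|^2-|\hat u_j^0|^2\big)\ge0\quad\text{and}\quad\int a_\varphi\gamma\,\dd\lambda\ge b_*-\varepsilon .
\end{equation*}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lemdual}]
Put $\eta:=\varepsilon/10$. Choose $\varphi$ so concentrated that $\int a^+(1-|\hat\varphi|^2)\dd\lambda\le\eta$. For a function $F$ on $\delta\Z^m$, let $F^\sharp$ be its multilinear interpolation. Choose $\delta$ with $\|A^\sharp-A\|_\infty\le\eta$.

Let $\mathcal D$ be the convex hull of the functions $|\hat u^1|^2-|\hat u^0|^2$, where $u^0,u^1\in\cM_*$ have finite supports in $\delta\Z^m$. This is a set of continuous functions on the torus $\mathbb T:=\R^m/(2\pi/\delta)\Z^m$. Put
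\begin{equation*}
b:=\sup\Big\{\int a_\varphi\gamma\,\dd\lambda;\ \gamma\in\mathcal D,\ \gamma\ge0\Big\}<\infty .
\end{equation*}
The constant function $1$ belongs to $\mathcal D$ and is an interior point of the positive cone of $C(\mathbb T)$. By the Lagrange multiplier theorem for convex problems, Theorem 1 in Section 8.3 of \cite{lue}, there is a finite measure $\pi\ge0$ on $\mathbb T$ with
\begin{equation*}
\int a_\varphi\gamma\,\dd\lambda+\int\gamma\,\dd\pi\le b\quad\text{for all }\gamma\in\mathcal D .
\end{equation*}
Put $F(z):=\int\cos(\xi^\top z)\pi(\dd\xi)$, $z\in\delta\Z^m$. Then $F[u^1]\ge0$ and $(A+F)[u^1]-(A+F)[u^0]\le b$ for all $u^0,u^1\in\cM_*$ on the lattice. Infinite supports are covered by approximation in total variation.

Now an admissible weight is constructed from $A+F$. For a kernel $K$, let $\osc K:=\sup_{\mu,\nu\in\cM_*}(K[\mu]-K[\nu])$. Let $U$ be uniform on $[0,1)^m$, and let $\mu^U$ be the image of $\mu$ under $x\mapsto\delta\lfloor x/\delta+U\rfloor$. The difference of the images of $x$ and $y$ has independent coordinates, lies in the corners of the lattice cell of $x-y$ and has mean $x-y$. Therefore, $K^\sharp[\mu]=\E K[\mu^U]$ for every bounded even $K$ on the lattice. It follows that
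\begin{equation*}
\osc(A+F^\sharp)\le\osc(A^\sharp+F^\sharp)+2\eta\le b+2\eta,
\end{equation*}
and that $F^\sharp$ is positive definite. By Bochner's theorem, $F^\sharp$ is the Fourier transform of a finite symmetric measure $\pi^\sharp\ge0$ on $\R^m$.

Let $\mathfrak n$ be a centered normal density with $\int|a_\varphi*\mathfrak n-a_\varphi|\dd\lambda\le\eta$, and put $W:=\hat{\mathfrak n}$. One can write $W(x-y)=\int\psi(x+t)\psi(y+t)\dd t$ with a Gaussian function $\psi\ge0$, $\|\psi\|=1$. For $\mu\in\cM_*$,
\begin{equation*}
(KW)[\mu]=\int K[\psi(\cdot+t)\mu]\,\dd t .
\end{equation*}
The measure $\psi(\cdot+t)\mu$ is a member of $\cM_*$ multiplied by $\int\psi(x+t)|\mu|(\dd x)$, and the square of this factor has integral at most one. As $0\in\cM_*$, this implies $\osc(KW)\le\osc K$.

The kernel $(A+F^\sharp)W$ belongs to the even, bounded, integrable function
\begin{equation*}
\tilde w:=a_\varphi*\mathfrak n+(2\pi)^m\pi^\sharp*\mathfrak n,
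\end{equation*}
and $(a-\tilde w)^+\le a^+(1-|\hat\varphi|^2)+|a_\varphi*\mathfrak n-a_\varphi|$. For large $t\ge1$, the weight $w:=\max(\tilde w,a)\I(|\xi|\le t)$ is therefore admissible with $\int|w-\tilde w|\dd\lambda\le3\eta$. Hence $b_*\le b+8\eta$.

Finally, take $\gamma\in\mathcal D$, $\gamma\ge0$, with value greater than $b-\eta$. Mix it with a small multiple of $1$ to make it strictly positive, and then replace the convex coefficients by nearby rational ones. Repetition of terms gives equal coefficients $1/J$.
\end{proof}

For a finite set $I\subset\delta\Z^m$, define an alphabet $\cA$ and a linear map $\sigma:\R^\cA\to\R^I$ as follows. In the case $*=+$, let $\cA:=I$ and let $\sigma$ be the identity. In the case $*=\pm$, let $\cA:=I\times\{-1,1\}$ and $(\sigma x)_z:=x_{(z,1)}-x_{(z,-1)}$. Put
\begin{equation*}
\mathcal L:=\{x\in\R^\cA;\ \sigma x=0,\ \one^\top x=0\},\qquad
\langle A,D\rangle:=\sum_{y,z\in I}A(y-z)D_{yz},\quad D\in\R^{I\times I}.
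\end{equation*}
Denote the unit vectors by $e_\iota$ and the uniform probability vector on $\cA$ by $\bar e$.

\begin{lem}\label{lemlists}
For every $\varepsilon>0$, there are $\varphi$, $I$ and two lists $(p_j^0)_{j\le M}$, $(p_j^1)_{j\le M}$ of probability vectors on $\cA$, $|\cA|\ge2$, with the following properties.
\begin{itemize}
\item[(i)] Both lists contain $\bar e$ and all unit vectors, and they have the same sum $S$. In the case $*=\pm$, $\sigma S=0$.
\item[(ii)] There is a positive semidefinite matrix $\Lambda$ with range in $\mathcal L$ such that
\begin{equation*}
\Gamma:=\sum_jp_j^1(p_j^1)^\top-\sum_jp_j^0(p_j^0)^\top+\Lambda
\end{equation*}
is positive semidefinite and $\langle A,\sigma\Gamma\sigma^\top\rangle\ge M(b_*-2\varepsilon)$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lemlists}]
Take the objects of Lemma \ref{lemdual}, and let all supports lie in a ball of radius $r$ around the origin. Let $I_0$ be a lattice cube with $\ell^m$ points, where $\ell\to\infty$. Let $I$ consist of the lattice points within distance $r$ of $I_0$. Let $\partial$ consist of the points of $I$ within distance $r$ of $\delta\Z^m\setminus I_0$, so that $|\partial|=O(\ell^{m-1})$. For $i=0,1$, let $\mathcal U^i$ be the list of all translates of $u_1^i,\dots,u_J^i$ by points of $I_0$, regarded as vectors in $\R^I$. Put
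\begin{equation*}
D:=\sum_{u\in\mathcal U^1}uu^\top-\sum_{u\in\mathcal U^0}uu^\top .
\end{equation*}
Then $\langle A,D\rangle=J\ell^m\int a_\varphi\gamma\,\dd\lambda\ge J\ell^m(b_*-\varepsilon)$.

Extend $x\in\R^I$ by zero. If all lattice translates were used, $x^\top Dx$ would be $J$ times the mean of $|\hat x|^2\gamma$ over $\mathbb T$, which is non-negative. The missing translates meet $I$ only in $\partial$, and $(u^\top x)^2\le\sum_z|u_z|x_z^2$. Hence
\begin{equation*}
x^\top Dx\ge-J\sum_{z\in\partial}x_z^2 .
\end{equation*}
Similarly, $\sum_{\mathcal U^0}|u_z|-\sum_{\mathcal U^1}|u_z|$ equals a constant plus a term $r_z$, where $r_z=0$ for $z\notin\partial$ and $|r_z|\le J$ for $z\in\partial$.

For every $z\in\partial$, append to $\mathcal U^1$ $9J$ copies of $e_z$ and $9J$ zero vectors. Append to $\mathcal U^0$ $18J$ copies of $t_ze_z$, where $t_z:=(9J-r_z)/(18J)\in[4/9,5/9]$. This removes $r_z$ and increases $D_{zz}$ by $9J-18Jt_z^2\ge J$. After this modification, the lists have the common length $M_0=J\ell^m+O(\ell^{m-1})$, and $\sum_{\mathcal U^0}|u|-\sum_{\mathcal U^1}|u|$ is a constant vector. The matrix $D$ is positive semidefinite, has bounded absolute row sums and satisfies $\langle A,D\rangle\ge M_0(b_*-\varepsilon-o(1))$.

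In the case $*=+$, put $\bar u:=u$. In the case $*=\pm$, replace every $u$ by the two vectors $\bar u=(u^+,u^-)$ and $\bar u=(u^-,u^+)$ in $\R^\cA$. Let $\bar D$ be formed from the vectors $\bar u$ in the same way as $D$, and let $\Pi$ be the orthogonal projection onto $\{\one^\top x=0\}$. Replace every $\bar u$ by the probability vector
\begin{equation*}
p:=\bar u+(1-\one^\top\bar u)\bar e=\bar e+\Pi\bar u .
\end{equation*}
Since $\Pi$ annihilates constant vectors, the two resulting lists have the same sum $S$, and
\begin{equation*}
\sum_jp_j^1(p_j^1)^\top-\sum_jp_j^0(p_j^0)^\top=\Pi\bar D\Pi .
\end{equation*}

In the case $*=+$, put $\Lambda:=0$. The matrix $\Pi D\Pi-D$ has rank at most two and bounded operator norm. The matrix $(A(y-z))_{y,z\in I}$ has absolute row sums $o(\ell^m)$, because $A$ vanishes at infinity. Thus $\langle A,\Gamma\rangle=\langle A,D\rangle+o(\ell^m)$, and $M=M_0$.

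In the case $*=\pm$, the lists are invariant under the exchange $(z,1)\leftrightarrow(z,-1)$. Hence $\sigma S=0$, and $\Pi\bar D\Pi$ respects the orthogonal decomposition of $\R^\cA$ into the constant vectors, $\mathcal L$ and the range of $\sigma^\top$. It vanishes on the first space. It is positive semidefinite on the third, since $\sigma\Pi\bar D\Pi\sigma^\top=2D$. Let $\Lambda$ be a large multiple of the projection onto $\mathcal L$. Then $\Gamma$ is positive semidefinite, $\sigma\Gamma\sigma^\top=2D$ and $M=2M_0$.

In both cases, $\langle A,\sigma\Gamma\sigma^\top\rangle>M(b_*-2\varepsilon)$ for large $\ell$. Fix such an $\ell$. Repeat both lists many times, multiply $\Lambda$ accordingly, and append $\bar e$ and the unit vectors once to each list. The appended vectors cancel in $\Gamma$ and change $M$ by a factor arbitrarily close to one.
\end{proof}

\begin{lem}\label{lemmatch}
Take the objects of Lemma \ref{lemlists}. There are $k\in\N$ and random tuples $P^0$, $P^1$, each consisting of $N=kM$ probability vectors on $\cA$ and taking finitely many values, such that
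\begin{equation}\label{match}
\E\big(P_1^0\otimes\dots\otimes P_N^0\big)=\E\big(P_1^1\otimes\dots\otimes P_N^1\big),\qquad
\E\sum_{i=1}^NP_i^0=kS,\qquad\sum_{i=1}^NP_i^0-kS\in\mathcal L,
\end{equation}
and such that $\frac1k\Cov(\sum_iP_i^1)$ is as close to $\Gamma$ as desired.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lemmatch}]
Put $d:=|\cA|-1$ and $\Z_0:=\{t\in\Z^\cA;\ \one^\top t=0\}$. The \emph{count vector} of a tuple records how often each letter occurs when one letter is drawn independently from each entry. For $i=0,1$ and $t\in\Z_0$ with $|t|_\infty\le k/2$, let $\mathbf p^i(t)$ consist of $k$ copies of the list $(p_j^i)_j$, with the multiplicity of each $e_\iota$ changed by $t_\iota$. Its count vector is distributed as $Y^i+t$, where $Y^i$ is a sum of $k$ independent and identically distributed vectors with mean $S$ and covariance
\begin{equation*}
\Sigma^i:=\diag S-\sum_jp_j^i(p_j^i)^\top .
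\end{equation*}
Note that $\Sigma^0+\Lambda=\Sigma^1+\Gamma$. For $x\in\N_0^\cA$ with $\one^\top x=N$, write $y:=(x-kS)/\sqrt k$. Let $\mathfrak m(x)$ be the multinomial probability of $x$ for the parameters $N$ and $S/M$. All entries of $S$ are positive.

\medskip
\emph{Central values.} Choose symmetric random vectors $\xi^0\in\mathcal L\cap\Z_0$ and $\xi^1\in\Z_0$, independent of $Y^0,Y^1$ and with $|\xi^i|_\infty\le k/2$. Choose them such that $\xi^0/\sqrt k\to\mathrm N(0,\Lambda)$ and $\xi^1/\sqrt k\to\mathrm N(0,\Gamma)$ in distribution, with convergence of second moments. They are obtained by rounding normal vectors in integer bases of the two spaces and replacing too large values by zero.

Since both lists contain $\bar e$, the differences of the possible values of a summand of $Y^i$ generate $\Z_0\cong\Z^d$. The lattice local limit theorem, see Section 22 of \cite{bha}, then states that $k^{d/2}P(Y^i=x)$ differs from the $\mathrm N(0,\Sigma^i)$-density at $y$ by $o(1)$, uniformly in $x$. Densities are taken in $d$ of the coordinates. They are bounded and Lipschitz, so convolution gives
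\begin{equation}\label{llt}
\sup_x\big|k^{d/2}P(Y^i+\xi^i=x)-\mathfrak n(y)\big|\longrightarrow0,\quad i=0,1,
\end{equation}
with one and the same positive normal density $\mathfrak n$.

\medskip
\emph{Remote values.} It will be shown that, for all $k$, $t$ and $x$ as above,
\begin{equation}\label{tail}
P(Y^1+t=x)\le C\exp\Big(C\frac{|t||y|}{\sqrt k}-c_0|y|^2\Big)\mathfrak m(x).
\end{equation}
Put $z_\iota:=x_\iota/(kS_\iota)$ and $z^x:=\prod_\iota z_\iota^{x_\iota}>0$, where $0^0:=1$. The vector $z$ stays in a bounded set, and $|z-\one|$ has the order $|y|/\sqrt k$. The number $\mathfrak m(x)z^x$ is the multinomial probability of $x$ for the parameters $N$ and $x/N$. By Stirling's formula, it is at least $c_0k^{-d/2}$.

Let $r_1,\dots,r_N$ be the entries of $\mathbf p^1(t)$. If $r_j^\top z=0$ for some $j$, the left-hand side of (\ref{tail}) vanishes. Otherwise,
\begin{equation*}
P(Y^1+t=x)z^x=P_z(x)\prod_{j=1}^Nr_j^\top z,
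\end{equation*}
where $P_z$ is the law of the count vector of the tilted entries $(r_{j,\iota}z_\iota/r_j^\top z)_\iota$. If $|z-\one|_\infty\le1/2$, then $k$ tilted copies of $\bar e$ contribute an independent multinomial summand with cell probabilities at least $1/(3|\cA|)$, and so $P_z(x)\le Ck^{-d/2}$. Otherwise, $|y|\ge c_0\sqrt k$. In both cases,
\begin{equation*}
P_z(x)\le Ck^{-d/2}(1+|y|)^d .
\end{equation*}
Furthermore, $\sum_j(r_j^\top z-1)=t^\top(z-\one)$. Every unit vector occurs at least $k/2$ times, so $\sum_j(r_j^\top z-1)^2\ge\frac k2|z-\one|^2$. On bounded subsets of $[0,\infty)$, one has $u\le\exp(u-1-c_0(u-1)^2)$. Consequently,
\begin{equation*}
\prod_jr_j^\top z\le\exp\big(C|t||y|/\sqrt k-c_0|y|^2\big).
\end{equation*}
These bounds give (\ref{tail}), after decreasing $c_0$ to absorb $(1+|y|)^d$.

\medskip
\emph{Completion to equal laws.} Let $\eta\in(0,1/4)$. Choose $\theta_1$ with $P(|\xi^1|\le\theta_1\sqrt k)\ge1-\eta$ for large $k$. Choose $\theta_2$ such that the factor of $\mathfrak m(x)$ in (\ref{tail}) is at most $\eta$ whenever $|t|\le\theta_1\sqrt k$ and $|y|>\theta_2$. Use (\ref{tail}) for $|y|>\theta_2$ and (\ref{llt}) for $|y|\le\theta_2$. For large $k$ and all $x$, this gives
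\begin{equation*}
\nu^1(x):=(1-2\eta)P\big(Y^1+\xi^1=x,\ |\xi^1|\le\theta_1\sqrt k\big)\ \le\ (1-\eta)P(Y^0+\xi^0=x)+\eta\,\mathfrak m(x)=:\nu^0(x).
\end{equation*}
Let $P^0$ be $\mathbf p^0(\xi^0)$ with probability $1-\eta$, and $(S/M,\dots,S/M)$ with probability $\eta$. Let $P^1$ be $\mathbf p^1(t)$ with probability $(1-2\eta)P(\xi^1=t)$, for $|t|\le\theta_1\sqrt k$. With probability $\nu^0(x)-\nu^1(x)$, let $P^1$ be the tuple consisting of $x_\iota$ copies of $e_\iota$, $\iota\in\cA$, whose count vector equals $x$.

The count vectors of $P^0$ and $P^1$ both have the unconditional law $\nu^0$. Put the entries of both tuples in uniformly random order. An exchangeable law on $\cA^N$ is determined by the law of the counts, so the first part of (\ref{match}) holds. The other two parts hold by construction.

Let $|\nu^1|\in[1-3\eta,1]$ be the total mass of $\nu^1$. Computing the covariance of $\nu^0$ in two ways gives
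\begin{equation*}
\Cov\Big(\sum_iP_i^1\Big)+|\nu^1|k\Sigma^1=(1-\eta)\big(k\Sigma^0+\Cov\xi^0\big)+\eta k\big(\diag S-SS^\top/M\big).
\end{equation*}
Hence $\frac1k\Cov(\sum_iP_i^1)=\Gamma+O(\eta)+o(1)$ as $k\to\infty$.
\end{proof}

For such tuples, put $\bar S:=kS$ and
\begin{equation*}
\Theta:=\sum_{z\in I}\Big(\sigma\Big(\sum_iP_i^1-\bar S\Big)\Big)_z\varphi(\cdot-z),\qquad\mathcal E_t:=\frac1N\E|\Theta|_t^2 .
\end{equation*}
By (\ref{match}), $\E\Theta=0$. By (\ref{Aform}), $N(\mathcal E_0-\mathcal E_s)=\langle A,\sigma\Cov(\sum_iP_i^1)\sigma^\top\rangle$. Lemmas \ref{lemlists} and \ref{lemmatch} therefore provide, for every $\varepsilon\in(0,1)$, tuples which satisfy (\ref{match}) and
\begin{equation}\label{gain}
\mathcal E_0-\mathcal E_s\ge(1-\varepsilon)b_* .
\end{equation}
In particular, $\Theta$ is not almost surely zero, and $\mathcal E_s>0$. For a function $u$, write $u^{h,x}:=h^{-m}u((\cdot-x)/h)$.

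\begin{lem}\label{lemlln}
Let $\Theta_1,\Theta_2,\dots$ be independent copies of a random function with finitely many values in $C_c^\infty(\R^m)$. Independently, let $x_1,x_2,\dots$ be independent with a common density. Put $U_j:=\Theta_j^{h,x_j}-\E\Theta_j^{h,x_j}$. If $h\to0$ and finitely many real numbers $c_j$ satisfy $\max_jc_j^2/\sum_jc_j^2\to0$, then
\begin{equation*}
\Big|\sum_jc_jU_j\Big|_t^2=h^{-m-2t}\sum_jc_j^2\,\big(\E|\Theta_1|_t^2+o_P(1)\big),\quad t\in\{0,s\}.
\end{equation*}
The same holds with $U_j-\check U_j$ in place of $U_j$ and $2\E|\Theta_1|_t^2$ in place of $\E|\Theta_1|_t^2$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lemlln}]
The functions $W_j:=h^{m/2+t}\Theta_j^{h,x_j}$ have the bounded norms $|W_j|_t=|\Theta_j|_t$. By the Riemann-Lebesgue lemma, the inner products $\langle W_1,W_2\rangle_t$, $\langle W_1,\check W_2\rangle_t$ and $\langle W_1,\check W_1\rangle_t$ tend to zero almost surely, and hence in mean square. In particular, $|\E W_1|_t^2=\E\langle W_1,W_2\rangle_t\to0$. Expand the square. The diagonal part obeys the weighted law of large numbers. After division by $h^{-m-2t}\sum_jc_j^2$, the off-diagonal part is centered with variance at most $2\E\langle W_1,W_2\rangle_t^2\to0$. The same argument applies to $W_j-\check W_j$.
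\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmmain}]
Put $v:=1/n$.

\emph{Upper bound.} Under the alternatives, $\|\Delta\|^2\le Q_{a^+,1}(\Delta)+R^2\le4b_1+R^2$, so $\|f\|$ is bounded. Lemma \ref{lemvar} with $p=f/n$ gives (\ref{expansion}) for $T_n(w,h)$. By (\ref{range}), Lemma \ref{lemupper} applies with $q_0=\underline q_+(w)$ and $q_1=\overline q_+(w)$. Since $q$ can be taken arbitrarily close to $b_+$, $\mathcal R_n(c\rho_n)\to0$ for all $c>1$.

The weight may be taken from $w_1,w_2,\dots$. Indeed, let $w$ be admissible, and consider a large symmetric union of dyadic cubes containing its support and the unit ball. On this set, take the maximum of two even rational dyadic step functions, one close to $w$ in $L^1$ and one slightly above $a$, and extend by zero. The result is admissible and close to $w$ in $L^1$. For large $n$, $\mathcal I_n$ contains this weight together with a bandwidth asymptotically equivalent to the optimal one. For this pair, the second term in (\ref{test}) is $o(\rho_n^2)$. So the test (\ref{test}) rejects whenever the test of Lemma \ref{lemupper} does.

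\medskip
\emph{Lower bound.} Let $c<1-\varepsilon<1$, and take tuples with (\ref{match}) and (\ref{gain}) for $*=+$. Then $\mathcal L=\{0\}$ and $\sum_iP_i^0=\bar S$. Define $h$ by
\begin{equation}\label{defh}
vh^{-m-2s}\mathcal E_s=R^2 .
\end{equation}
Since $g$ is continuous, there is a density $\tilde g\in C_c^\infty(\R^m)$ such that $g-(1-\varepsilon)\tilde g$ is bounded below by a positive constant on a neighbourhood of the support of $\tilde g$. It is obtained by cutting $g$ off inside $\{g>0\}$, normalizing and mollifying.

Identify $p\in\R^I$ with the function $\sum_zp_z\varphi(\cdot-z)$. Let $K_n:=\lfloor(1-\varepsilon)n/N\rfloor$, and let $x_1,\dots,x_{K_n}$ be independent with density $\tilde g$. Put
\begin{equation*}
G_n:=\frac1n\sum_{j=1}^{K_n}\bar S^{h,x_j}.
\end{equation*}
This is a multiple of a kernel density estimator with a smooth, compactly supported kernel, and $nh^m/\log n\to\infty$. Bernstein's inequality on a grid of polynomial size shows that $G_n\to(1-\varepsilon)\tilde g$ uniformly in probability. Also, $G_n$ vanishes outside an $O(h)$-neighbourhood of the support of $\tilde g$. Hence the event $\Omega_n:=\{G_n\le g\}$ has probability tending to one.

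Define two priors, $i=0,1$. For $j\le K_n$, draw an independent copy of $P^i$, and give the $j$-th block of $N$ observations the densities $(P_1^i)^{h,x_j},\dots,(P_N^i)^{h,x_j}$. Give all remaining observations the density $n(g-G_n)/(n-NK_n)$ on $\Omega_n$, and the density $g$ otherwise. Given $x_1,\dots,x_{K_n}$, the blocks are independent, and by (\ref{match}) each has the same law under both priors. Thus $(X_1,\dots,X_n)$ has the same law under both priors.

On $\Omega_n$, one has $f=g$ under prior $0$. Under prior $1$, one has $f=g+\theta$ with
\begin{equation*}
\theta:=\frac1n\sum_{j=1}^{K_n}\Theta_j^{h,x_j}.
\end{equation*}
Lemma \ref{lemlln} gives, for $\Delta=\theta$,
\begin{equation}\label{norms}
|\Delta|_t^2=\big(1-\varepsilon+o_P(1)\big)vh^{-m-2t}\mathcal E_t,\quad t\in\{0,s\}.
\end{equation}
By (\ref{gain}) and (\ref{defh}),
\begin{equation}\label{size}
vh^{-m}\mathcal E_0\ge(1-\varepsilon)b_*vh^{-m}+R^2h^{2s}\ge(1-\varepsilon)\varrho(b_*v)^2 .
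\end{equation}
Consequently, $|\Delta|_s\le R$ and $\|\Delta\|\ge c\varrho(b_*v)$ with probability tending to one. Every test has the same mean rejection probability under both priors, and the priors give mass $1-o(1)$ to $\mathrm H_n$ and $\mathrm K_n(c\rho_n)$, respectively. Therefore, $\mathcal R_n(c\rho_n)\to1$.
\end{proof}

\begin{proof}[\bf Proof of Remark \ref{rmkclose}]
In the preceding construction, use $v=\delta_n^2/n$ in (\ref{defh}), and finally replace every $f_i$ by $(1-\delta_n)g+\delta_nf_i$. This amounts to replacing each observation with probability $1-\delta_n$ by a draw from $g$, so the laws remain equal. Still $nh^m/\log n\to\infty$, and $\Delta=\delta_n\theta$ satisfies (\ref{norms}).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmnash}]
The formula for $\varrho(b_0/n)$ follows from (\ref{defrho}) and (\ref{bzero}). Put $v:=1/n$.

By (\ref{Aform}), $A[\mu]\le b_0$ on $\cM_+$. The admissible weight $w:=\max(a_\varphi,a)\I(|\xi|\le t)$ is arbitrarily close to $a_\varphi$ in $L^1$ if $\varphi$ is concentrated and $t$ is large. So $\overline q_+(w)$ can be made arbitrarily close to $b_0$. Under the hypothesis, $n^{-2}\sum_iQ_{w,h}(f_i)=Q_{w,h}(g)/n=O(1/n)$ can be put into the remainder of (\ref{expansion}). Lemma \ref{lemupper} with $q_0=0$ and $q_1=\overline q_+(w)$ gives the upper bound.

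For the lower bound, mollification and cut-off yield a density $p\in C_c^\infty(\R^m)$ such that $\mathcal E_t:=|p|_t^2$ satisfies (\ref{gain}) with $b_0$ in place of $b_*$. Define $h$ and $\tilde g$ as before, and put $g_h:=\tilde g*p^{h,0}$. For small $h$, $g_h^\circ:=(g-(1-\varepsilon)g_h)/\varepsilon$ is a density. Draw independent points $x_i$ from $\tilde g$ and independent Bernoulli variables $\eta_i$ with mean $1-\varepsilon$. Let $f_i:=p^{h,x_i}$ if $\eta_i=1$, and $f_i:=g_h^\circ$ otherwise. The $f_i$ are independent with mean $g$, so the observations are unconditionally independent with density $g$. Moreover,
\begin{equation*}
\Delta=\frac1n\sum_{i=1}^n\eta_i\big(p^{h,x_i}-g_h\big)+\Big(\frac1n\sum_{i=1}^n\eta_i-1+\varepsilon\Big)(g_h-g_h^\circ).
\end{equation*}
The second term is $O_P(n^{-1/2})$ in both norms. Lemma \ref{lemlln}, applied conditionally on the $\eta_i$, gives (\ref{norms}). The proof ends with (\ref{size}) as before.
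\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmrestr}]
Take $w:=\I(|\xi|\le1)$ and $h:=n^{-2/(4s+m)}$. Then $0\le n^{-2}\sum_iQ_{w,h}(f_i)\le\chi_n/n$. Both $h^{2s}$ and the number $\tau$ of Lemma \ref{lemvar} are $O(n^{-4s/(4s+m)})$. Suppose $\rho_nn^{2s/(4s+m)}\to\infty$. Then $T_n(w,h)\le o_P(\rho_n^2)$ under the hypothesis, and
\begin{equation*}
T_n(w,h)\ge(1+o_P(1))\|\Delta\|^2-\chi_n/n
\end{equation*}
under $\mathrm K_n(\rho_n)$. If $\limsup\chi_n/(n\rho_n^2)<1$, a small multiple of $\rho_n^2$ separates the two cases. This proves a) and the upper bound in b).

For the lower bound, use the prior from the proof of Theorem \ref{thmnash}, now with $h$ defined by $h^{-m}\|p\|^2=\chi_n$. Then $\frac1n\sum_i\|f_i\|^2=(1-\varepsilon+o_P(1))\chi_n$. By (\ref{norms}), $\|\Delta\|^2=(1-\varepsilon+o_P(1))\chi_n/n$ and $|\Delta|_s^2=O_P(\chi_n^{1+2s/m}/n)=o_P(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmfam}]
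Put $v:=1/n$ and $\|u\|_-^2:=\int(1+|\xi|^{2s})^{-1}|\hat u|^2\dd\lambda$. By (C), every difference $u$ of members of $\mathcal G$ satisfies
\begin{equation}\label{negnorm}
\Big|\int u\psi\Big|\le C\|u\|\|\psi\|_-,\quad\psi\in L^2 .
\end{equation}

For the upper bound, choose $w$ and $h$ as for Theorem \ref{thmmain}, and write $T(g)$ for (\ref{stat}). The statistic $T(g_f)$ satisfies (\ref{expansion}). Under the hypothesis, $\min_gT(g)\le T(f)$, which controls the error of the first kind. Under the alternatives, let $g\in\mathcal G$, $u:=g_f-g$ and $d_g:=\|f-g\|\ge\|\Delta\|$. Then $\|u\|\le2d_g$, $|f-g|_s\le R+Cd_g$ and
\begin{equation*}
T(g)=T(g_f)-Q_{w,h}(\Delta)+Q_{w,h}(f-g)+2Q_{w,h}(u,\PP_n-f).
\end{equation*}
Furthermore,
\begin{equation*}
\E\|\kappa_h*(\PP_n-f)\|_-^2\le\frac1n\int\frac{w(h\xi)^2}{1+|\xi|^{2s}}\lambda(\dd\xi)=o(vh^{-m}).
\end{equation*}
With (\ref{adm}) and (\ref{negnorm}), it follows that, uniformly in $g\in\mathcal G$,
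\begin{equation*}
T(g)\ge d_g^2-R^2h^{2s}-\overline q_+(w)vh^{-m}+o_P\big(vh^{-m}+d_g^2\big).
\end{equation*}
The calculation of Lemma \ref{lemupper} applies with $d_g$ in place of $\|\Delta\|$.

For the lower bound, use the priors of Theorem \ref{thmmain} for a fixed $g\in\mathcal G$. The summands of $\theta$ are independent and centered, so
\begin{equation*}
\E\|\theta\|_-^2\le\frac1n\int\frac{\E|\hat\Theta(h\xi)|^2}{1+|\xi|^{2s}}\lambda(\dd\xi)=o(vh^{-m}).
\end{equation*}
Now $\Delta=\theta+u$ with $u:=g-g_f$ and $\|u\|\le2\|\theta\|=o_P(1)$. By (C), $|u|_s=o_P(1)$. By (\ref{negnorm}),
\begin{equation*}
\|\theta\|^2\ge\|\Delta\|^2\ge\|\theta\|^2-2C\|u\|\|\theta\|_-+\|u\|^2\ge\|\theta\|^2-C^2\|\theta\|_-^2 .
\end{equation*}
Thus (\ref{norms}) holds, and the statement follows from (\ref{size}).
\end{proof}

In the remaining lower bounds, the construction of Theorem \ref{thmmain} is applied to a reference density $g_0$. It is a centered spherical normal density with so large a variance that $g_0$ and its marginals have $L^2$-norms less than $B$. The perturbations are sums of independent centered terms with mean squared $L^2$-norm $O(h^{-m}/n)=o(1)$, and the same is true for their marginals. Hence the bounds by $B$ hold with probability tending to one.

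\begin{proof}[\bf Proof of Theorem \ref{thmhom}]
Put $v:=1/n+1/r$. Apply Lemma \ref{lemvar} to the measures $\delta_{X_i}/n$ and $-\delta_{V_j}/r$, with $\nu=0$ and $p=f/n+g/r$. This gives (\ref{expansion}) with $\beta=n^{-2}\sum_iQ_{w,h}(f_i)+r^{-2}\sum_jQ_{w,h}(g_j)$. The upper bound follows from (\ref{range}) and Lemma \ref{lemupper}.

For the lower bound, carry out the construction independently for the two samples, with the common bandwidth (\ref{defh}). With probability tending to one, both mixtures equal $g_0$ under prior $0$. Under prior $1$, Lemma \ref{lemlln} with the coefficients $1/n$ and $-1/r$ gives (\ref{norms}), and (\ref{size}) applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmsym}]
Put $v:=2/n$. Lemma \ref{lemvar} with $Z_i=(\delta_{X_i}-\delta_{-X_i})/n$, $\nu=0$ and $p=2(f+\check f)/n$ gives (\ref{expansion}) with $\beta=n^{-2}\sum_iQ_{w,h}(f_i-\check f_i)$. For a unit vector $\omega$, let $\mu_i$ be the restriction of $f_i-\check f_i$ to $\{\omega^\top x>0\}$. Then $\mu_i\in\cM_\pm$, $f_i-\check f_i=\mu_i-\check\mu_i$ and
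\begin{equation*}
Q_{w,h}(f_i-\check f_i)=2Q_{w,h}(\mu_i)-2Q_{w,h}(\mu_i,\check\mu_i).
\end{equation*}
Put $\kappa^*(t):=\sup_{|x|\ge t}|\kappa(x)|$, which tends to zero as $t\to\infty$. For $x,y$ in the half-space, $|x+y|\ge\omega^\top x$. Therefore,
\begin{equation*}
\frac1n\sum_i|Q_{w,h}(\mu_i,\check\mu_i)|\le h^{-m}\int\kappa^*(|\omega^\top x|/h)f(x)\,\dd x .
\end{equation*}
If $\omega$ is uniform on the sphere, the mean of the integral is, for every $t>0$, at most
\begin{equation*}
CBt^{m/2}+\E\kappa^*(t|\omega^\top e_1|/h).
\end{equation*}
Let $h\to0$ and then $t\to0$. It follows that $\beta$ lies between $-\underline q_\pm(w)vh^{-m}$ and $\overline q_\pm(w)vh^{-m}$, up to a term $o(vh^{-m})$. Lemma \ref{lemupper} gives the upper bound.

For the lower bound, take tuples with (\ref{match}) and (\ref{gain}) for $*=\pm$, and choose $\tilde g$ symmetric. In block $j$, let the letter $(z,1)$ stand for the density $\varphi(\cdot-z)^{h,x_j}$ and the letter $(z,-1)$ for its reflection. Because $\sigma\bar S=0$, $G_n$ is the symmetrization of a multiple of a kernel estimator, and again $G_n\to(1-\varepsilon)\tilde g$ uniformly in probability. The density of the remaining observations is symmetric. Under prior $0$, $\sigma\sum_iP_i^0=0$ in every block, so $f$ is symmetric. Under prior $1$, $\Delta=\theta-\check\theta$ with $\theta$ as before. The second part of Lemma \ref{lemlln} gives (\ref{norms}), and (\ref{size}) applies.
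\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmind}]
Put $v:=1/n$ and $\nu:=f^{(1)}\otimes f^{(2)}$. By Lemma \ref{lemvar}, $Q_{w,h}(\PP_n-\nu)-\kappa_h(0)/n$ satisfies (\ref{expansion}). Put $\zeta:=\PP_n^{(1)}\otimes\PP_n^{(2)}-\nu$. A centered empirical characteristic function of independent observations has second absolute moments at most $1/n$ and fourth absolute moments at most $C/n^2$. Hence
\begin{equation*}
\E|\hat\zeta(\xi_1,\xi_2)|^2\le\frac Cn\Big(|\hat f^{(1)}(\xi_1)|^2+|\hat f^{(2)}(\xi_2)|^2+\frac1n\Big).
\end{equation*}
As $w$ is bounded with compact support,
\begin{equation*}
\E Q_{|w|,h}(\zeta)\le\frac Cn\Big(h^{-m_2}+h^{-m_1}+\frac{h^{-m}}n\Big)=o(vh^{-m}),\qquad
\E Q_{|w|,h}(\PP_n-\nu)\le C\big(vh^{-m}+\|\Delta\|^2\big).
\end{equation*}
By the Cauchy-Schwarz inequality, (\ref{expansion}) remains true if $\nu$ is replaced by $\nu+\zeta$. Lemma \ref{lemupper} gives the upper bound.

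For the lower bound, note that $g_0$ is a product density. With probability tending to one, $f=g_0$ under prior $0$, and under prior $1$
\begin{equation*}
\Delta=\theta-\theta^{(1)}\otimes g_0^{(2)}-g_0^{(1)}\otimes\theta^{(2)}-\theta^{(1)}\otimes\theta^{(2)} .
\end{equation*}
For $i=1,2$ and $t\in\{0,s\}$, independence of the centered summands and (\ref{defh}) give $\E|\theta^{(i)}|_t^2=O(h^{-m_i-2t}/n)=o(h^{2s-2t})$. Moreover, $|u_1\otimes u_2|_s\le C(|u_1|_s\|u_2\|+\|u_1\||u_2|_s)$. Thus $|\Delta-\theta|_t=o_P(h^{s-t})$, whereas $|\theta|_t$ has the exact order $h^{s-t}$. So (\ref{norms}) holds, and (\ref{size}) completes the proof.
\end{proof}

\end{document}
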